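\documentclass[onecolumn, 11pt, letterpaper]{article}

\usepackage[linesnumbered,ruled,noend,nosemicolon]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin = 1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{A Simpler Analysis of Greedy Algorithms for Maximizing Symmetric Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Maximizing a symmetric submodular function over sets of size at most $k$ generalizes size-constrained MAX-CUT. Wan, Zhang, Sun and Zhang proved that a deterministic greedy algorithm attains the ratio $\frac12(1-e^{-2})\approx0.432$ for this problem with $O(kn)$ queries. Their proof, like a later one by Chen and Kuhnle, prunes the solution in every round and shows that a pruned set is worth at least as much as each of its subsets. We give a proof that needs neither the pruning nor this invariant. It rests on one inequality, valid for all sets $S$ and $T$: the gains from flipping the single elements of $T$ into or out of $S$ sum to at least $f(T)-2f(S)$. Hence taking the best flip $k$ times attains the same ratio with $kn+1$ queries. The argument also applies to the original algorithm, and the inequality gives short proofs of the guarantees for sampling, matroids and packing constraints.
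\end{abstract}

\section{Introduction}

Submodular functions model diminishing returns. For a monotone submodular function under a cardinality constraint, the greedy algorithm has ratio $1-e^{-1}$, because every round closes a $1/k$ fraction of the gap to the optimum \cite{NWF78}. That argument uses monotonicity to get $f(S\cup O)\geq f(O)$, where $S$ is the current solution and $O$ is an optimal one.

Symmetric submodular functions, such as cut functions of undirected graphs, need not satisfy this inequality. Feldman \cite{Feldman17} found a substitute, whose discrete form says that $f(S\cup O)\geq f(O)-f(S)$ \emph{provided that}
\begin{equation}\label{eq: invariant}
f(R)\leq f(S)\quad\text{for all }R\subseteq S.
\end{equation}
He enforced the fractional form of \eqref{eq: invariant} inside the continuous greedy algorithm and obtained a randomized $0.432$-approximation. Wan, Zhang, Sun and Zhang \cite{WZSZ24} enforced \eqref{eq: invariant} inside the discrete greedy algorithm with a procedure called \textsc{Delete}. Their main result \cite[Theorem 1]{WZSZ24} is that this deterministic algorithm has ratio $\frac12(1-e^{-2})$ under a cardinality constraint and makes $O(kn)$ queries. The proof has four parts: the conditional bound above, a proof that \textsc{Delete} establishes \eqref{eq: invariant}, a bound on the gain of a round, and a recurrence.

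\subsection{Our Contributions}

We show that there is no need to bound $f(S\cup O)$ from below. Regard the solution as a cut $(S,\bar S)$, and add $O$ to each side. The two resulting sets intersect exactly in $O$, so
\[ f(S\cup O)+f(\bar S\cup O)\geq f(O) \]
for every $S$. Using both sides costs nothing: each element of $O$ is missing from exactly one of them, so there are still at most $k$ moves to average over. This has the following consequences.
\begin{enumerate}
\item Under the cardinality constraint, $k$ steps of steepest ascent from the empty set attain the ratio $\frac12(1-e^{-2})$ with $kn+1$ queries (Theorem \ref{thm: cardinality}). The whole proof consists of one unconditional inequality (Lemma \ref{lem: flip}) and the usual recurrence.
\item The same proof covers the algorithm of \cite{WZSZ24}, with any tie-breaking and any deletion order. We thus also obtain their theorem exactly as stated (Theorem \ref{thm: original}), without using \eqref{eq: invariant}.
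\item Lemma \ref{lem: flip} replaces \textsc{Delete} in the sampling, matroid and packing results of \cite{WZSZ24} as well (Theorems \ref{thm: sample}--\ref{thm: packing}). For sampling, this lowers the query complexity from $O(k^2+n\log\epsilon^{-1})$ to $O(k+n\log\epsilon^{-1})$. These extensions are not needed for the main theorem. We do not treat the knapsack result stated in \cite{WZSZ24}.
\end{enumerate}
Table \ref{tab: main} compares the proofs.

\begin{table}[tb]
\centering
\begin{tabular}{cccc}
\hline
Proof & Update in a round & Invariant to be proved & Type\\ \hline\hline
\cite{Feldman17} & fractional step, then pruning & fractional form of \eqref{eq: invariant} & Randomized\\
\cite{WZSZ24} & best addition, then pruning & \eqref{eq: invariant} & Deterministic\\
\cite{CK26} & best addition, then pruning & \eqref{eq: invariant} & Deterministic\\
Thm.~\ref{thm: cardinality} & best flip & none & Deterministic\\ \hline
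\end{tabular}
\caption{Proofs of the $0.432$ ratio under the cardinality constraint.}
\label{tab: main}
\end{table}

\subsection{Related Work}

The closest later proof of the theorem is due to Chen and Kuhnle \cite{CK26}. They analyze greedy with pruning in terms of a generalized curvature, which equals $2$ for symmetric functions. Their result covers more functions, and its proof again passes through \eqref{eq: invariant}. Feldman and Kuhnle \cite{FK25} use the idea of \cite{Feldman17} in bicriteria greedy algorithms. They also give a continuous greedy algorithm that avoids the decrease step of \cite{Feldman17} by growing its fractional solution more slowly.

Our argument comes from local search. Feige, Mirrokni and Vondr\'ak \cite{FMV11} showed that, for a symmetric submodular function, a set that no single flip improves has at least half the unconstrained optimal value. Lemma \ref{lem: flip} is a quantitative form of their argument. The inequality displayed above is likewise standard: it is a form of posimodularity, and it also appears within the proofs of \cite{Feldman17,WZSZ24}. Our observation is that only flips of elements of $O$ enter, so that steepest ascent reaches the ratio $0.432$ before it can violate the constraint. Best-improvement local search for submodular functions was studied in \cite{BZ17}, and the ratio $1/3-\epsilon$ for symmetric functions over a matroid is due to Lee et al.~\cite{LMNS09}.

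The recurrence is that of \cite{NWF78}. In the extensions we follow \cite{WZSZ24} in using the sampling technique of \cite{MBKVK15,BFS15}, matroid exchanges, and the multiplicative updates of \cite{AG12}.

\subsection{Paper Structure}

Section \ref{sec: pre} fixes notation and proves the inequality. Section \ref{sec: cardinality} proves the main theorem and its sampling variant. Sections \ref{sec: matroid} and \ref{sec: packing} treat matroid and packing constraints, and Section \ref{sec: conclusion} concludes.

\section{Preliminaries}
\label{sec: pre}

The ground set $N$ has $n$ elements. We write $\bar S=N\setminus S$, and abbreviate $S\cup\{u\}$, $S\setminus\{u\}$ and the symmetric difference $S\sd\{u\}$ to $S+u$, $S-u$ and $S\sd u$. Throughout, $f:2^N\to\mathbb{R}$ is \emph{non-negative}, \emph{symmetric} and \emph{submodular}. That is, for all $S,T\subseteq N$,
\[ f(S)\geq0,\qquad f(S)=f(\bar S),\qquad f(S)+f(T)\geq f(S\cup T)+f(S\cap T). \]
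Put $f(u\mid S)=f(S+u)-f(S)$, which is zero for $u\in S$. Adding the elements of $T$ one at a time gives the familiar consequence of submodularity
\begin{equation}\label{eq: marginals}
\sum_{u\in T}f(u\mid S)\geq f(S\cup T)-f(S).
\end{equation}
A \emph{query} is an evaluation of $f$. Under each constraint, $O$ denotes a feasible set of maximum value.

\subsection{A Property of Symmetric Submodular Functions}

To \emph{flip} $u$ is to replace $S$ by $S\sd u$. The gain of this move is $\Delta_u(S)=f(S\sd u)-f(S)$.

\begin{lemma}\label{lem: flip}
For all $S,T\subseteq N$, we have $\sum_{u\in T}\Delta_u(S)\geq f(T)-2f(S)$.
\end{lemma}

\begin{proof}
A flip adds $u$ to whichever of $S$ and $\bar S$ does not contain it. By symmetry, therefore, $\Delta_u(S)=f(u\mid S)+f(u\mid\bar S)$. Applying \eqref{eq: marginals} to $S$ and to $\bar S$, and then submodularity, gives
\[ \sum_{u\in T}\Delta_u(S)+2f(S)\geq f(S\cup T)+f(\bar S\cup T)\geq f(N)+f(T)\geq f(T).\qedhere \]
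\end{proof}

\section{Cardinality Constraint}
\label{sec: cardinality}

Here the feasible sets are those of size at most $k$, where $1\leq k\leq n$.

\subsection{The Greedy Algorithm}

Algorithm \ref{alg: cardinality} makes the best flip in each round, and may stay put if no flip helps.

\begin{algorithm}[ht]
$S_0\gets\emptyset$.

\For{$i=1$ \KwTo $k$}{
$S_i\gets\arg\max\{f(X):|X\sd S_{i-1}|\leq1\}$.
}
\Return $S_k$.
\caption{\textsc{Flip-Greedy}}
\label{alg: cardinality}
\end{algorithm}

\begin{theorem}\label{thm: cardinality}
With $kn+1$ queries, Algorithm \ref{alg: cardinality} finds a feasible set of value at least $\frac12(1-e^{-2})f(O)$.
\end{theorem}

\begin{proof}
Once $f(\emptyset)$ is known, each round makes $n$ queries and adds at most one element. This gives the query bound and feasibility. By construction,
\begin{equation}\label{eq: step}
f(S_i)\geq f(X)\quad\text{whenever }|X\sd S_{i-1}|\leq1.
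\end{equation}
If $k=1$, take $X=O$. Otherwise, put $d_i=f(O)-2f(S_i)$. By Lemma \ref{lem: flip}, \eqref{eq: step} and $|O|\leq k$,
\[ d_{i-1}\leq\sum_{u\in O}\Delta_u(S_{i-1})\leq k\bigl(f(S_i)-f(S_{i-1})\bigr)=\frac k2(d_{i-1}-d_i). \]
Thus $d_i\leq(1-2/k)d_{i-1}$, and $f(O)-2f(S_k)=d_k\leq(1-2/k)^kd_0\leq e^{-2}f(O)$.
\end{proof}

\subsection{The Greedy Algorithm with Deletions}

The algorithm \textsc{Greedy-Cardinality} of \cite{WZSZ24} also runs $k$ rounds from $S_0=\emptyset$. Round $i$ sets $S=S_{i-1}+u_i$, where $u_i\in N$ maximizes $f(u_i\mid S_{i-1})$. It then scans $S$ once and deletes each $u$ for which $f(u\mid S-u)<0$ at that moment. What remains is $S_i$.

\begin{theorem}[{\cite[Theorem 1]{WZSZ24}}]\label{thm: original}
With $O(kn)$ queries, \textsc{Greedy-Cardinality} finds a feasible set of value at least $\frac12(1-e^{-2})f(O)$.
\end{theorem}

\begin{proof}
Each round makes $O(n)$ queries and adds at most one element, so it remains to check \eqref{eq: step}. Deletions raise the value, so $f(S_i)\geq f(S_{i-1}+u)$ for all $u\in N$. Any $u\in S_{i-1}$ passed its test in a superset of $S_{i-1}$, so by submodularity $f(S_{i-1}-u)\leq f(S_{i-1})=f(S_{i-1}+u)\leq f(S_i)$. The only case left is $X=S_{i-1}=\emptyset$, where $2f(S_i)=f(S_i)+f(\bar S_i)\geq f(N)+f(\emptyset)=2f(\emptyset)$.
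\end{proof}

\subsection{The Sample Greedy Algorithm}

Fix $\epsilon\in(0,1)$. In each round of Algorithm \ref{alg: cardinality}, draw $r=\lceil\frac nk\ln\epsilon^{-1}\rceil$ elements of $N$ independently and uniformly. Let $S_i$ be the best among $S_{i-1}$ and the sets $S_{i-1}\sd u$ with $u$ drawn.

\begin{theorem}\label{thm: sample}
This algorithm makes at most $n\ln\epsilon^{-1}+k+1$ queries and returns a feasible set with $\E[f(S_k)]\geq\frac12(1-e^{-2(1-\epsilon)})f(O)$.
\end{theorem}

\begin{proof}
There are at most $kr+1$ queries, and $|S_k|\leq k$. The value never decreases, so we may assume $q=|O|\geq1$. In a given round, each $u\in O$ is the first element of $O$ to be drawn with probability
\[ \frac{1-(1-q/n)^r}{q}\geq\frac{1-e^{-qr/n}}{q}\geq\frac{1-e^{-kr/n}}{k}\geq\frac{1-\epsilon}{k}, \]
where the middle step uses the concavity of $1-e^{-x}$. For $k=1$ this gives $\E[f(S_1)]\geq(1-\epsilon)f(O)$, which suffices. Let $k\geq2$ and $d_i=f(O)-2f(S_i)$. The $q$ events above are disjoint, so Lemma \ref{lem: flip} gives
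\[ \E[f(S_i)-f(S_{i-1})\mid S_{i-1}]\geq\frac{1-\epsilon}{k}\sum_{u\in O}\max\{\Delta_u(S_{i-1}),0\}\geq\frac{1-\epsilon}{k}\,d_{i-1}. \]
Hence $\E[d_k]\leq(1-2(1-\epsilon)/k)^kd_0\leq e^{-2(1-\epsilon)}f(O)$.
\end{proof}

\section{Matroid Constraint}
\label{sec: matroid}

Let the feasible sets be the independent sets of a matroid of rank $k\geq1$. We need the following standard exchange property.

\begin{lemma}[{\cite[Corollary 39.12a]{Schrijver03}}]\label{lem: exchange}
For any bases $A$ and $B$, there is a bijection $g:A\to B$ that fixes $A\cap B$ pointwise and makes $(B-g(u))+u$ independent for every $u\in A$.
\end{lemma}

A \emph{move} at an independent set $S$ is a set $P$ such that $|P\cap S|\leq1$, $|P\setminus S|\leq1$ and $S\sd P$ is independent. Its \emph{score} is $\sum_{u\in P}\Delta_u(S)$. Given $\epsilon\in(0,1)$, the algorithm runs $K=\lceil\frac k3\ln\epsilon^{-1}\rceil$ rounds from $S=\emptyset$. Each round replaces $S$ by $S\sd P$ for a move $P$ of maximum score.

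\begin{theorem}\label{thm: matroid}
With $Kn+1$ queries, this algorithm finds an independent set of value at least $\frac{1-\epsilon}{3}f(O)$.
\end{theorem}

\begin{proof}
The $n$ values $\Delta_u(S)$ determine all scores, which gives the query bound. A move gains at least its score, since $f(S+u-v)+f(S)\geq f(S+u)+f(S-v)$ for $u\notin S$ and $v\in S$. The empty move is allowed, so the best score is non-negative.

Extend $O$ and $S$ to bases $A$ and $B$, and take $g$ from Lemma \ref{lem: exchange}. For each $u\in O$, the set $\{u\}\cup(\{g(u)\}\cap S)$ is a move. With $V=g(O\setminus S)\cap S$, these at most $k$ moves have total score
\[ \sum_{u\in O}\Delta_u(S)+\sum_{v\in V}f(v\mid\bar S)\geq f(O)-2f(S)+f(\bar S\cup V)-f(\bar S)\geq f(O)-3f(S), \]
by Lemma \ref{lem: flip} and \eqref{eq: marginals}. So $d=f(O)-3f(S)$ never increases, and while it is positive each round multiplies it by at most $1-3/k\leq e^{-3/k}$. After $K$ rounds, $d\leq\epsilon f(O)$.
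\end{proof}

\section{Packing Constraints}
\label{sec: packing}

After scaling, $m$ packing constraints of width $W$ take the form $\sum_{u\in S}a_{iu}\leq1$ for $i=1,\ldots,m$, where $0\leq a_{iu}\leq1/W$. If $n\leq W$, every set is feasible and we run Algorithm \ref{alg: cardinality} with $k=n$. Otherwise we append a redundant constraint with $a_{0u}=1/n\leq1/W$ and run Algorithm \ref{alg: packing}. It charges every flip to the constraints, whether the flip adds an element or removes one.

\begin{algorithm}[ht]
$S\gets\emptyset$, and $\ell_i\gets0$ for $i=0,\ldots,m$.

\While{$\max_i\ell_i\leq1-1/W$}{
$\beta\gets\sum_{i=0}^me^{\epsilon W\ell_i}$, and $c_v\gets\beta^{-1}\sum_{i=0}^ma_{iv}e^{\epsilon W\ell_i}$ for all $v\in N$.

$u\gets\arg\max_{v\in N}\Delta_v(S)/c_v$.

\lIf{$\Delta_u(S)\leq0$}{\textbf{break}.}

$S\gets S\sd u$, and $\ell_i\gets\ell_i+a_{iu}$ for $i=0,\ldots,m$.
}
\Return $S$.
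\caption{\textsc{Flip-Packing}}
\label{alg: packing}
\end{algorithm}

\begin{theorem}\label{thm: packing}
Let $\epsilon\in(0,1)$ and $W\geq\max\{\ln m,1\}/\epsilon^2$. With $O(n^2)$ queries, this method finds a feasible set of value at least $\frac12(1-e^{-2(1-3\epsilon)})f(O)$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm: cardinality}, we may assume $n>W$. At all times $\sum_{u\in S}a_{iu}\leq\ell_i\leq1$, so $S$ is feasible. Each flip raises $\ell_0$ by $1/n$, so there are at most $n$ flips and $O(n^2)$ queries.

The quantity $d=f(O)-2f(S)$ never increases, and we may assume that it stays positive. Since $O$ is feasible, $\sum_{v\in O}c_v\leq1$. By Lemma \ref{lem: flip}, the chosen element then has $\Delta_u(S)\geq c_ud>0$. So the break never occurs, and each flip multiplies $d$ by at most $1-2c_u\leq e^{-2c_u}$. At the end $d\leq e^{-2C}f(O)$, where $C$ is the sum of the costs $c_u$ of all flips made.

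Since $e^x\leq1+(1+\epsilon)x$ on $[0,\epsilon]$, a flip multiplies $\sum_ie^{\epsilon W\ell_i}$ by at most $1+(1+\epsilon)\epsilon Wc_u\leq e^{(1+\epsilon)\epsilon Wc_u}$. This sum starts at $m+1\leq e^{2\epsilon^2W}$ and ends above $e^{\epsilon(W-1)}$. Therefore
\[ C\geq\frac{\epsilon(W-1)-2\epsilon^2W}{(1+\epsilon)\epsilon W}\geq\frac{1-2\epsilon-\epsilon^2}{1+\epsilon}\geq1-3\epsilon.\qedhere \]
\end{proof}

\section{Conclusion}
\label{sec: conclusion}

For a symmetric function, removing an element from a set amounts to adding it to the complement. Once the two moves are treated alike, the classical greedy analysis applies at every set, with $f(O)-2f(S)$ in place of $f(O)-f(S)$. This yields the ratio $\frac12(1-e^{-2})$ with no pruning and no structural invariant. Our argument does not decide whether a better ratio is possible with $O(kn)$ queries.

\end{document}
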